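# Characterizing the Sample Cost of Minimizing Multi-label Attackability: A Sharp Threshold at 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

The attackability of a multi-label classifier is the expected number of labels that an evasion attack can make it get wrong. We ask how many training examples are needed to minimize it. For a single label, recent work shows that robustness costs only a constant factor in sample size. We prove that with many labels the cost can be exponential, and we find the exact approximation factor at which it disappears. Suppose there are $m$ labels, each with VC dimension at most $d$, and allow an additive error of a small constant fraction of $m$. For large $m$, $O(d)$ examples suffice to come within a factor $3/2$ of the best attackability in the class, for every attack model. For every smaller factor, the worst-case sample complexity is $(dm\,2^{\min\{d,m\}})^{\Theta(1)}$. The lower bound holds for Euclidean attacks and for all learners, including improper and computationally unbounded ones. We also show that polynomially many examples suffice for factor 1 whenever the dual VC dimension is polynomial, as it is for linear classifiers and ReLU networks.

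## 1 Introduction

A malware detector or an image tagger makes many binary decisions about one input, and a single perturbation can change several of them. Yang, Han and Zhang (2021a) measured this threat by the number of wrong labels that the worst admissible perturbation causes. They called its expectation the **attackability** of the classifier, and they bounded it for linear models and neural networks.

The purpose of such a measure is to find classifiers that make it small. This gives a learning problem: **given a class of classifiers, an attack model and a training sample, output a classifier that is nearly as hard to attack as the best one in the class.** We address two questions.

- Which properties of the class determine the number of examples needed?
- What is the best guarantee available from a sample of the size needed without an adversary?

For one label, both are settled. Hanneke and Shaeiri (2026) proved that $O(d/\varepsilon^2)$ examples give excess robust risk $\varepsilon$ for every class of VC dimension $d$ and every attack model. This is also the adversary-free rate.

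Two difficulties arise with many labels. First, the labels cannot be learned separately, because attackability depends on which labels fail under the *same* perturbation. Second, the optimal single-label learners average many classifiers and round the average. With many labels, the adversary can choose an input at which many rounding decisions go wrong together.

Our contributions are as follows.

- We give a *Balanced Rounding* learner that attains $3/2$ times the optimal attackability at the adversary-free sample size (Theorem 1).
- We prove that every factor below $3/2$ requires $2^{\Omega(\min\{d,m\})}$ examples, even for Euclidean attacks. It also requires $\Omega(m)$ examples when $d=1$ (Theorem 2).
- We give a learner with factor 1 whose sample size matches these lower bounds up to a polynomial. Its sample size is polynomial for linear classifiers and ReLU networks (Theorem 3).

## 2 Related works

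**Multi-label attackability.** Yang, Han and Zhang (2021a, 2021b) bound adversarial risk in terms of rank, spectral norms and the transfer of attacks between labels. These are upper bounds for particular models. They do not determine what an arbitrary learner can achieve.

**Robust PAC learning.** Montasser, Hanneke and Srebro (2019) showed that binary VC classes are robustly learnable, although the learner may have to output a classifier outside the class. Their sample bound was exponential in $d$. Montasser (2026) and Hanneke and Shaeiri (2026) made it linear by bagging robust empirical risk minimizers, and the latter obtained the optimal agnostic rate. Attias and Hanneke (2023) treat scalar regression. Our leave-one-out arguments adapt those of Hanneke and Shaeiri. The new parts of our upper bounds are the two ways of turning an ensemble into one multi-label classifier.

**Lower bounds.** Schmidt et al. (2018) gave a polynomial gap between robust and standard learning for specific distributions. Diochnos, Mahloujifar and Mahmoody (2019) gave exponential lower bounds for a different risk, in which the true label can change with the perturbation. Montasser (2026) bounds the number of oracle calls from below. We share with that work the device of hiding the target behind random sets that avoid it. To our knowledge, Theorem 2 is the first exponential separation between distribution-free robust and standard learning under the Hamming loss that holds for all learners.

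## 3 Sample Complexity of Attackability Minimization

**Notations and Problem Definition.** A classifier is a map $f:\mathcal X\to\{0,1\}^m$. An attack model assigns a nonempty set $U(x)\subseteq\mathcal X$ to each input. The Euclidean attack with budget $\mu$ has $\mathcal X=\mathbb R^D$ and $U(x)=\{z:\|z-x\|_2\le\mu\}$. For a distribution $P$ on $\mathcal X\times\{0,1\}^m$ and a class $\mathcal H$, put

$$C(f;x,y)=\max_{z\in U(x)}\|f(z)-y\|_1,\qquad R_P(f)=\mathbb E_P\,C(f;x,y),\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}R_P(h).$$

The quantity $R_P(f)$ is the attackability of $f$.

Let $\mathcal H_j=\{h_j:h\in\mathcal H\}$ be the class for label $j$. Throughout, $d\ge1$ bounds the VC dimension of every $\mathcal H_j$. Likewise, $d^*\ge1$ bounds the dual VC dimension of every $\mathcal H_j$, that is, the VC dimension of $\{h\mapsto h_j(z):z\in\mathcal X\}$. One can always take $d^*<2^{d+1}$ (Assouad 1983).

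A learner knows $\mathcal H$ and $U$, receives $n$ independent examples from $P$, and outputs any classifier $f$. It may use randomness in training. The adversary sees $f$. We make the usual measurability assumptions.

**Definition 1.** Let $n_\rho(d,m,\varepsilon)$ be the least $n$ such that, for every $\mathcal X$, $U$ and $\mathcal H$ with parameters $d$ and $m$, some learner satisfies

$$\mathbb E\,R_P(f)\le\rho\,\mathrm{OPT}+\varepsilon m\quad\text{for all }P.$$

Without an adversary, uniform convergence on each label shows that $O(d/\varepsilon^2)$ examples suffice for $\rho=1$, whatever the value of $m$.

### Bounds on the Sample Complexity

**Theorem 1 [Factor 3/2 at the adversary-free sample size].** *For every $\mathcal H$, $U$, $P$ and $n\ge1$, Algorithm 1 satisfies*

$$\mathbb E\,R_P(f)\le\frac32\,\mathrm{OPT}+O\Big(m\sqrt{d/n}\Big)+\frac12\sqrt{\mathbb E_P\|y\|_1}.$$

The last term is at most $\sqrt m/2$. It is constant when the average number of positive labels is constant.

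**Theorem 2 [Lower bound for every factor below 3/2].** *For every $\rho\in[1,3/2)$ there are $c>0$ and $m_0$ with the following property. For all $m\ge m_0$, $d\ge1$ and $\mu>0$, there is a finite class $\mathcal H$ on some $\mathbb R^D$, with VC dimension at most $d$ for each label, such that under the Euclidean attack with budget $\mu$, every learner using*

$$n\le\max\{cm,\ 2^{c\min\{d,m\}}\}$$

*examples has $\mathbb E\,R_P(f)\ge\rho\,\mathrm{OPT}+cm$ for some $P$. The same holds for $\ell_\infty$ attacks.*

**Theorem 3 [Factor 1].** *Let $\kappa=\min\{2^m,m^2d^*\}$ and $\varepsilon\in(0,1)$. For every $\mathcal H$ and $U$, some learner achieves $\mathbb E\,R_P(f)\le\mathrm{OPT}+\varepsilon m$ for all $P$ with*

$$n=O\big(\kappa\,d^2m^2\varepsilon^{-3}\log^2(2dm/\varepsilon)\big).$$

**Corollary 1 [Threshold].** *If $\rho\ge3/2$ and $m\ge\varepsilon^{-2}$, then $n_\rho(d,m,\varepsilon)=O(d/\varepsilon^2)$. If $\rho\in[1,3/2)$ is fixed and $\varepsilon>0$ is a sufficiently small constant, then for all $d$ and all large $m$,*

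$$n_\rho(d,m,\varepsilon)=\big(dm\,2^{\min\{d,m\}}\big)^{\Theta(1)}.$$

All proofs are in the Supplementary.

**Remark 1.** We note three consequences.

1) Take $d=m$ and constant accuracy. The hard class can be learned from $O(m)$ examples without an adversary. Each of its labels can be learned *robustly* from $O(m)$ examples. Learning all labels robustly takes $2^{\Omega(m)}$ examples.

2) The exponential cost requires a large dual VC dimension. Affine classifiers on $\mathbb R^D$ have $d,d^*\le D+1$. For ReLU networks, both dimensions are polynomial in the network size, by the bound of Goldberg and Jerrum (1995) applied once to the weights and once to the input. Theorem 3 is therefore polynomial for these models under every attack model.

3) The proof of Theorem 2 also limits what can be measured. With that many examples, no test reliably distinguishes distributions on which some $h\in\mathcal H$ has attackability at most $t$ from one on which *every function* has attackability above $\rho t$, for a certain $t=\Theta(m)$.

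## 4 Attackability Minimization by Balanced Rounding

### Problem Reformulation

We first allow fractional predictions $p(z)\in[0,1]^m$. Assume $n=2k-1$, discarding one example if necessary. For each $k$-subset $S\subseteq[n]$, choose

$$h_S\in\arg\min_{h\in\mathcal H}\sum_{i\in S}C(h;x_i,y_i)$$

by a rule that depends only on the multiset of examples in $S$. Let $p(z)$ be the average of $h_S(z)$ over all such $S$.

**Lemma 1.** *For a fresh example $(x,y)\sim P$,*

$$\mathbb E\max_{z\in U(x)}\|p(z)-y\|_1\le\mathrm{OPT}+O\big(m\sqrt{d/n}\big).$$

**Remark 2.** A predictor that tosses fresh coins *after* the attack is chosen can draw its labels with means $p(z)$. By Lemma 1, it achieves factor 1 from $O(d/\varepsilon^2)$ examples. Randomization at test time can therefore save exponentially many examples.

### Balanced Rounding

Rounding each coordinate at $1/2$ can double the loss. Instead, we split the labels at random into two groups, and round one group at $1/3$ and the other at $2/3$. At each input, the following potential decides which group gets which threshold:

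$$\psi(p)=\begin{cases}3p/2,&0\le p<1/3,\\ 1-3p/2,&1/3\le p<2/3,\\ 3p/2-1,&2/3\le p\le1.\end{cases}$$

> **Algorithm 1: Balanced Rounding**
>
> **Training.** Compute $p$. Draw $\xi\in\{-1,1\}^m$ uniformly and fix it.
>
> **Prediction at $z$.**
> 1. Set $\sigma=1$ if $\sum_j\xi_j\psi(p_j(z))\le0$, and $\sigma=-1$ otherwise.
> 2. Output $f_j(z)=\mathbf 1[\,p_j(z)\ge 1/2-\sigma\xi_j/6\,]$ for each $j$.

**Lemma 2.** *For every $\xi$, every $z$ and every $y\in\{0,1\}^m$,*

$$\|f(z)-y\|_1\le\tfrac32\|p(z)-y\|_1+\tfrac12|\langle\xi,y\rangle|.$$

The last term does not depend on $z$, so the adversary cannot enlarge it, even knowing $\xi$.

## 5 Conclusion

The sample cost of minimizing multi-label attackability has a threshold at the factor $3/2$. At that factor, the adversary-free sample size suffices. Below it, the worst-case cost is exponential in $\min\{d,m\}$, and a polynomial dual VC dimension brings it back to a polynomial.

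These results concern sample size only, and our learners are not computationally efficient as stated. The hard classes have very large input dimension, and the exponents in the upper and lower bounds are not matched. It remains open whether the exponential lower bound holds for Euclidean attacks in dimension polynomial in $m$.

# Supplementary

We use Hoeffding's inequality, the minimax theorem for finite games, and three standard facts.

**(F1)** A binary class of VC dimension at most $v$ has at most $(N+1)^v$ patterns on $N$ points, and at most $(eN/v)^v$ if $N\ge v$. Its Rademacher average on $N$ points, and its expected uniform deviation on $N$ i.i.d. samples, are $O(\sqrt{v/N})$ (Vershynin 2018, Section 8.3).

**(F2)** For every distribution and every $\delta\in(0,1)$, such a class has a subclass of size $(O(1)/\delta)^v$ that approximates each member with disagreement probability at most $\delta$ (Haussler 1995).

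**(F3)** If two subsets of $\{0,1\}^m$ are at Hamming distance at least $\Delta$, the product of their uniform measures is at most $e^{-\Delta^2/m}$. This follows from McDiarmid's inequality applied to the distance from one of the sets.

## A Proof of Theorem 1

**Proof of Lemma 1.** Draw $2k$ examples, and let $p^{-i}$ be trained on all but the $i$-th. Choose $z_i\in U(x_i)$ to maximize $\|p^{-i}(z_i)-y_i\|_1$. The maximum exists because $p^{-i}$ takes finitely many values. Put $\ell_i(h)=\|h(z_i)-y_i\|_1$.

Let $S$ be a uniform $k$-subset of $[2k]$. The points $z_i$ do not depend on $S$. Since $a\mapsto\|a-y_i\|_1$ is affine on $[0,1]^m$,

$$\frac1{2k}\sum_{i=1}^{2k}\|p^{-i}(z_i)-y_i\|_1=\frac1{2k}\sum_i\mathbb E_S[\ell_i(h_S)\mid i\notin S]=\mathbb E_S\frac1k\sum_{i\notin S}\ell_i(h_S).$$

As $\ell_i(h)\le C(h;x_i,y_i)$, this is at most

$$\mathbb E_S\min_h\frac1k\sum_{i\in S}C(h;x_i,y_i)+\mathbb E_S\sup_h\frac1k\Big(\sum_{i\notin S}\ell_i(h)-\sum_{i\in S}\ell_i(h)\Big).$$

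The first term has expectation at most $\mathrm{OPT}$ over the sample. For the second, generate $S$ by pairing the indices at random and picking one index from each pair. Each label then contributes at most two Rademacher averages of a class of VC dimension at most $d$. By (F1), the total is $O(m\sqrt{d/k})$. Exchangeability of the $2k$ examples gives the lemma. ∎

**Proof of Lemma 2.** For $p\in[0,1]$, $y\in\{0,1\}$ and $s\in\{-1,1\}$, we claim

$$\big|\mathbf 1[p\ge 1/2-s/6]-y\big|\le\tfrac32|p-y|+s\psi(p)-\tfrac12sy.$$

The table gives the right side minus the left side. Every entry is nonnegative on its interval.

| $(s,y)$ | $0\le p<1/3$ | $1/3\le p<2/3$ | $2/3\le p\le1$ |
|---|---|---|---|
| $(1,0)$ | $3p$ | $0$ | $3p-2$ |
| $(1,1)$ | $0$ | $2-3p$ | $0$ |
| $(-1,0)$ | $0$ | $3p-1$ | $0$ |
| $(-1,1)$ | $1-3p$ | $0$ | $3-3p$ |

Apply the claim with $s=\sigma\xi_j$ and sum over $j$. The choice of $\sigma$ makes $\sigma\sum_j\xi_j\psi(p_j(z))\le0$. ∎

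To obtain Theorem 1, maximize Lemma 2 over $z\in U(x)$, take expectations and apply Lemma 1. The last term is bounded using $\mathbb E\langle\xi,y\rangle^2=\mathbb E\|y\|_1$. ∎

## B Proof of Theorem 2

We first show that every rounding rule loses a factor close to $3/2$. We then build finite learning problems in which a small sample leaves the learner no better off than a rounding rule. Finally, we realize these problems with Euclidean balls.

Fix $\gamma\in(0,1/20)$ with $3/2-9\gamma\ge\rho(1+3\gamma)+\gamma$. Put

$$\alpha=16^{-1/\gamma},\quad b=\lceil3/(\gamma^2\alpha)\rceil,\quad s=\lfloor\alpha m\rfloor,\quad t=(1+3\gamma)s,\quad t'=(\tfrac32-3\gamma)s.$$

Throughout, $m$ is large in terms of $\gamma$. In particular, $s\ge\alpha m/2$.

### B.1 Every rounding rule loses 3/2

A *face* is a vector $u\in\{0,\frac12,1\}^m$ with exactly $s$ entries equal to $\frac12$. These are its *free* coordinates. For $a\in\{0,1\}^m$, let $u[a]\in\{0,1\}^m$ agree with $a$ on the free coordinates and with $u$ elsewhere.

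**Lemma 3.** *Let $g$ map faces to $\{0,1\}^m$. For at least half of all $y\in\{0,1\}^m$, some face $u$ satisfies*

$$\|u-y\|_1\le(1+\gamma)s,\qquad\|g(u)-y\|_1\ge(\tfrac32-2\gamma)s.$$

*Proof.* Draw a uniform face $u$ and let $w=u[\mathbf 1-g(u)]$. Given $w$, draw $u'$ independently from the conditional law of $u$. Let $y=u'[a]$ for an independent uniform $a$. The face $u'$ is uniform, so $y$ is uniform.

Let $S$ and $S'$ be the free sets of $u$ and $u'$. The vectors $y$ and $w$ agree outside $S'$. Hence

$$\|u-y\|_1\le s/2+\#\{j\in S':y_j\ne w_j\},$$

$$\|g(u)-y\|_1\ge s-|S\cap S'|+\#\{j\in S':y_j\ne g(u)_j\}.$$

Given $u$ and $u'$, each of the two counts is binomial with parameters $s$ and $\frac12$. Both are within $\gamma s$ of $s/2$ with probability $1-o(1)$. It remains to show that $|S\cap S'|<\gamma s$ with probability $1-o(1)$.

The pair $(S,w)$ determines $u$, so each of its values has probability at most $\binom ms^{-1}2^{s-m}$. The values of $w$ with probability below $2^{-s-m}$ have total probability at most $2^{-s}$. Given any other value of $w$, the law of $S'$ is at most $4^s$ times the uniform law on $s$-sets. A uniform $s$-set meets a fixed $S$ in at least $\gamma s$ elements with probability at most $2^s\alpha^{\gamma s}=8^{-s}$. By conditional independence,

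$$\Pr(|S\cap S'|\ge\gamma s)\le2^{-s}+4^s8^{-s}=o(1).\qquad∎$$

Next we compare $g$ with a fixed list of rules $u\mapsto u[a_i]$. The adversary can defeat $g$ while harming only $b$ rules in the list, and these rules do not depend on $y$.

**Lemma 4.** *There is $\beta=\beta(\gamma)>0$ such that, for every positive integer $r\le2^{\beta m}$, there are $a_1,\dots,a_r\in\{0,1\}^m$ with the following property. For every $g$ there is $K\subseteq[r]$ with $|K|\le b$ such that, for all but a $\gamma$ fraction of $y$, some face $u$ satisfies*

$$\|g(u)-y\|_1\ge t',\qquad\|u[a_i]-y\|_1\le t\quad\text{for all }i\notin K.$$

*Proof.* Choose $\beta$ so small that, for large $m$ and all $r\le2^{\beta m}$,

$$r\le e^{\gamma^2s},\qquad2(r+1)^be^{-\gamma^2s^2/m}\le\gamma.\tag{1}$$

Draw the $a_i$ independently and uniformly. Fix an $s$-set and a binary pattern on it. The probability that more than $b$ of the $a_i$ differ from the pattern in more than $(\frac12+\gamma)s$ places is at most

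$$(re^{-2\gamma^2s})^{b+1}\le e^{-3m/2}<3^{-m}.$$

There are at most $3^m$ pairs of a set and a pattern. We can therefore fix the $a_i$ so that this event occurs for none of them.

For each $y$ covered by Lemma 3, take its face $u$, with free set $S$. Then

$$\|u[a_i]-y\|_1=\|u-y\|_1-s/2+\#\{j\in S:(a_i)_j\ne y_j\}.$$

This exceeds $(1+2\gamma)s$ only for $i$ in a set $K(y)$ of size at most $b$. By the pigeonhole principle, one set $K$ equals $K(y)$ on a set $Y$ of measure at least $\frac12(r+1)^{-b}$.

By (F3) and (1), all but a $\gamma$ fraction of the cube is within distance $\gamma s$ of $Y$. For such a point, use the face of a nearest point of $Y$. Each distance changes by at most $\gamma s$, which gives the thresholds $t$ and $t'$. ∎

### B.2 Two finite learning problems

Both problems follow one template. There is a finite set $V$ of nodes and a family $\Theta$ of subsets of $V$. There is also a family of *cuts*. Each cut is a list $\Gamma=(v_1,\dots,v_l)$ of $l\le r$ distinct nodes that contains exactly one node of every $\theta\in\Theta$.

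Let $Z$ be the set of pairs $(\Gamma,u)$ of a cut and a face. With the vectors from Lemma 4, define

$$h_\theta(\Gamma,u)=u[a_i],\quad\text{where }v_i\in\theta.$$

An example has a *type* $\tau=(W,y)$, where $W\subseteq V$ and $y\in\{0,1\}^m$. Its label vector is $y_\tau=y$, and its attack set is

$$U_\tau=\{(\Gamma,u):\ \|u[a_i]-y\|_1\le t\text{ whenever }v_i\notin W\}.$$

This set is nonempty, since any face that has $y$ as a vertex satisfies the condition.

Under the distribution $Q$, the vector $y$ is uniform and, independently, $W$ contains each node independently with probability $\eta$. Let $Q_\theta$ be $Q$ conditioned on $W\cap\theta=\emptyset$. We need three properties.

**(I)** Under $Q_\theta$, the classifier $h_\theta$ makes at most $t$ errors at every point of $U_\tau$.

**(II)** For every $g:Z\to\{0,1\}^m$, we have $\max_{z\in U_\tau}\|g(z)-y_\tau\|_1\ge t'$ with $Q$-probability at least $1-2\gamma$.

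**(III)** For uniform $\theta$, the mixture $\mathbb E_\theta Q_\theta^{n+1}$ is within total variation distance $\gamma$ of $Q^{n+1}$.

Property (I) holds by definition.

For (II), apply Lemma 4 to $g(\Gamma,\cdot)$ and keep the indices of $K$ that occur in $\Gamma$. This gives a set $K_\Gamma$ of at most $b$ nodes of $\Gamma$. If $W\supseteq K_\Gamma$, the event in (II) holds for all but a $\gamma$ fraction of $y$. So (II) follows from

$$Q(W\supseteq K_\Gamma\text{ for some }\Gamma)\ge1-\gamma.\tag{2}$$

For (III), the likelihood ratio of $Q_\theta$ to $Q$ is $\mathbf 1[W\cap\theta=\emptyset](1-\eta)^{-|\theta|}$. For independent uniform $\theta$ and $\theta'$, the $\chi^2$ divergence of the mixture from $Q^{n+1}$ is therefore

$$\chi^2=\mathbb E_{\theta,\theta'}(1-\eta)^{-(n+1)|\theta\cap\theta'|}-1.\tag{3}$$

So (III) follows from $\chi^2\le\gamma^2$.

**The flat problem.** Let $r=\lfloor2^{\beta m}\rfloor$ and $V=[r]$. Let $\Theta$ consist of the singletons, let $(1,\dots,r)$ be the only cut, and put $\eta=1-\gamma/b$.

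Label $j$ of $h_{\{i\}}$ depends on $i$ only through the bit $(a_i)_j$. Each label class thus has at most two functions, and VC dimension at most 1. A union bound over the nodes of $K_\Gamma$ gives (2). By (3), $\chi^2\le(b/\gamma)^{n+1}/r$. This is at most $\gamma^2$ for $n\le c_1m$, where $c_1>0$ depends only on $\gamma$.

**The tree problem.** Let $r=\lfloor2^{\min\{d/2,\beta m\}}\rfloor$, and suppose that $r\ge r_0$ for a large constant $r_0=r_0(\gamma)\ge4$. Let $V$ be the node set of a complete binary tree of depth $r$, and let $\Theta$ be its root-to-leaf paths. The cuts are all sets of at most $r$ nodes that meet each path exactly once, listed from left to right. Put $\eta=r^{-1/(2b)}$.

*VC dimension.* Order the paths from left to right. For each $z\in Z$, the map $\theta\mapsto h_\theta(z)$ is piecewise constant with at most $r$ pieces. Hence the class has at most $kr$ patterns on $k$ points. If $k>d\ge4$, then $2^k/k\ge2^{k/2}>r$. No label class can therefore shatter $k$ points.

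*Proof of (2).* Let $F\subseteq V$ with $|F|<r$, and take the first node outside $F$ on each path. These nodes are the leaves of a full binary tree whose internal nodes lie in $F$. They form a cut of size at most $|F|+1$ that avoids $F$.

Start with $F=\emptyset$. Repeatedly take such a cut $\Gamma$ and add $K_\Gamma$ to $F$. This can be done $\lfloor r/b\rfloor$ times, and the resulting sets $K_\Gamma$ are disjoint. The probability that $W$ contains none of them is at most

$$(1-\eta^b)^{\lfloor r/b\rfloor}\le\exp\big(-\lfloor r/b\rfloor/\sqrt r\big)\le\gamma.$$

*Proof of (III).* We have $\Pr(|\theta\cap\theta'|\ge j)\le2^{1-j}$. Put $\zeta=(1-\eta)^{-(n+1)}$. When $\zeta<2$, equation (3) gives

$$1+\chi^2\le\sum_{j\ge1}2^{-j}\zeta^j=\frac{\zeta}{2-\zeta}.$$

Uniformly over $n\le r^{1/(4b)}$, we have $\zeta\to1$ as $r\to\infty$. So (III) holds for these $n$ if $r_0$ is large. This range includes all $n\le2^{c_2\min\{d,m\}}$ for some $c_2=c_2(\gamma)>0$.

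### B.3 Realization by balls

The next lemma transfers any finite attack model to Euclidean space. It plays a role similar to that of sparse incomparability lemmas in constraint satisfaction (Feder and Vardi 1998).

**Lemma 5.** *Let $Z$ be finite, and let $Q$ be a distribution on finitely many types $\tau$. Each type has a nonempty set $U_\tau\subseteq Z$ and a set $B_\tau\subseteq\{0,1\}^m$. Suppose that $Q(g(U_\tau)\cap B_\tau\ne\emptyset)\ge p_0$ for every $g:Z\to\{0,1\}^m$.*

*Then there are $D$, a map $\pi:\mathbb R^D\to Z$ and finitely supported distributions $\nu_\tau$ on $\mathbb R^D$ such that the following hold for the Euclidean balls $U(x)$ of radius $\mu$.*

*(a) $\pi(U(x))\subseteq U_\tau$ for every $x$ in the support of $\nu_\tau$.*

*(b) For every $f:\mathbb R^D\to\{0,1\}^m$, if $\tau\sim Q$ and $x\sim\nu_\tau$, then $\Pr(f(U(x))\cap B_\tau\ne\emptyset)\ge p_0-\gamma$.*

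*The same holds for $\ell_\infty$ balls.*

*Proof.* Fix $J\ge2$ with $(1-1/|Z|)^{J/2^m}\le\gamma/2$. In this proof $q\to\infty$ while all other parameters stay fixed. By scaling, we may choose the radius.

*Step 1: geometry.* A *line* in direction $i$ of the grid $[q]^J$ is obtained by fixing all coordinates but the $i$-th. We index it by the fixed coordinates $w_{-i}$.

Map $w\in[q]^J$ to the concatenation $x(w)$ of the standard basis vectors of $\mathbb R^q$ with indices $w_1,\dots,w_J$. Take $\mu=\sqrt{1-1/q}$. The centroid of a line is at distance $\mu$ from each of its points. Call it the *center* of the line.

Grid points that differ in two or more coordinates are at distance at least $2>2\mu$. So the grid points within distance $\mu$ of any given $z\in\mathbb R^D$ differ pairwise in exactly one coordinate. They therefore lie on one line.

For $\ell_\infty$, let $x(w)$ be the vector of Hamming distances from $w$ to all grid points, and take $\mu=\frac12$. This embedding preserves Hamming distance. As the center of a line, take the midpoint of its range in each coordinate. Both properties above still hold, and the rest of the proof uses only these two.

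*Step 2: construction.* Give each line an independent uniform color $e_i(w_{-i})\in Z$. Let $\pi(z)$ be the color of a line that contains all grid points within distance $\mu$ of $z$, chosen as a function of that set of points. Let $\nu_\tau$ be uniform on those $x(w)$ for which all $J$ lines through $w$ have colors in $U_\tau$. Then (a) holds.

Put $\delta_\tau=(|U_\tau|/|Z|)^J$. The fraction of grid points in the support of $\nu_\tau$ has mean $\delta_\tau$. Its variance is at most $Jq^{1-J}$, because points that share no line are included independently. With probability $1-o(1)$, this fraction is $(1+o(1))\delta_\tau$ for every $\tau$.

Given $f$, let $f_i(w_{-i})$ be its value at the center of the corresponding line. Define

$$\Psi\big((e_i,o_i)_{i\le J}\big)=\mathbb E_{\tau\sim Q}\ \delta_\tau^{-1}\,\mathbf 1[\text{all }e_i\in U_\tau]\,\mathbf 1[\text{some }o_i\in B_\tau].$$

Then $0\le\Psi\le|Z|^J$, and the probability in (b) is at least

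$$(1-o(1))\ \mathbb E_w\Psi\big((e_i(w_{-i}),f_i(w_{-i}))_{i\le J}\big).\tag{4}$$

*Step 3: replacing the colors by fresh ones.* Extend $\Psi$ multilinearly to distributions on $Z\times\{0,1\}^m$. Call such a distribution *fresh* if it is the law of $(e,g(e))$ for a uniform $e$ and some $g:Z\to\{0,1\}^m$. Let $\Omega$ be the finite set of point masses and fresh distributions. For tables $\omega_i:[q]^{J-1}\to\Omega$, put

$$\Phi(\omega_1,\dots,\omega_J)=\mathbb E_w\Psi(\omega_1(w_{-1}),\dots,\omega_J(w_{-J})).$$

We claim that, with probability $1-o(1)$ over the colors, the following holds simultaneously for every $i$ and all tables $\omega_j$ with $j\ne i$. Any table $\omega_i$ of point masses at pairs $(e_i(v),f_i(v))$ can be replaced by a table of fresh distributions, while increasing $\Phi$ by at most $O(q^{-1/8})$.

For a line $v=w_{-i}$, let $A_v(e,o)$ be the average of $\Psi$ over $w_i\in[q]$ when its $i$-th argument is $(e,o)$. Put $\varphi_v(e)=\min_oA_v(e,o)$. Before the replacement, $\Phi\ge\mathbb E_v\varphi_v(e_i(v))$. The best fresh table gives $\Phi=\mathbb E_v\mathbb E_e\varphi_v(e)$. We must compare these two averages.

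Define $A'$ and $\varphi'$ in the same way, but average $w_i$ only over a list of $\lceil\sqrt q\rceil$ values. For a list of independent uniform values, a variance bound gives $\mathbb E|A_v(e,o)-A'_v(e,o)|=O(q^{-1/4})$ for all $v,e,o$. Some list therefore satisfies

$$\mathbb E_v\max_e|\varphi_v(e)-\varphi'_v(e)|=O(q^{-1/4}).\tag{5}$$

The function $\varphi'$ is determined by $(J-1)\lceil\sqrt q\rceil$ subtables, each with $q^{J-2}$ entries in $\Omega$. It thus belongs to a family of $\exp(O(q^{J-3/2}))$ bounded functions, and this family does not depend on the colors. For each member, Hoeffding's inequality over the $q^{J-1}$ independent colors gives

$$\Pr\Big(\big|\mathbb E_v\varphi'_v(e_i(v))-\mathbb E_v\mathbb E_e\varphi'_v(e)\big|>q^{-1/8}\Big)\le2\exp\big(-2q^{J-5/4}/|Z|^{2J}\big).$$

A union bound over the family and over $i$, together with (5), proves the claim.

*Step 4: conclusion.* Fix colors for which the events of Steps 2 and 3 hold. Starting from the tables in (4), replace all $J$ tables in turn. This increases $\Phi$ by $o(1)$, uniformly in $f$.

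Each $w$ now has functions $g_1,\dots,g_J:Z\to\{0,1\}^m$. Its value of $\Psi$ is the probability that $g_i(e_i)\in B_\tau$ for some $i$, where $\tau\sim Q$ and the $e_i$ are independent and uniform in $U_\tau$.

Let $g(e)$ be a most frequent value among $g_1(e),\dots,g_J(e)$. With probability at least $p_0$ over $\tau$, some $e\in U_\tau$ has $g(e)\in B_\tau$. At least $J/2^m$ indices have $g_i(e)=g(e)$, and each of them independently has $e_i=e$ with probability at least $1/|Z|$. Hence $\Psi\ge p_0-\gamma/2$ at every $w$. For large $q$, the quantity (4) is at least $p_0-\gamma$. ∎

### B.4 Completing the proof

Choose $0<c\le\min\{c_1,c_2,\gamma\alpha/2\}$. Use the flat problem if $cm\ge2^{c\min\{d,m\}}$, and the tree problem otherwise. In the second case $2^{cd}>cm$, so $r\ge r_0$ once $m$ is large. Properties (I)–(III) then hold for all $n$ in the range of the theorem.

Apply Lemma 5 with $B_\tau=\{a:\|a-y_\tau\|_1\ge t'\}$ and $p_0=1-2\gamma$. Let $\mathcal H=\{h_\theta\circ\pi:\theta\in\Theta\}$. Composition with $\pi$ does not increase VC dimension. Let $P_0$ and $P_\theta$ be the laws of $(x,y_\tau)$ with $x\sim\nu_\tau$, where $\tau\sim Q$ and $\tau\sim Q_\theta$ respectively. By (I) and Lemma 5(a), $\mathrm{OPT}\le t$ under each $P_\theta$.

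Run any learner on $n$ examples and test it on one more. Under $P_0^{n+1}$, Lemma 5(b) gives $C(f;x,y)\ge t'$ with probability at least $1-3\gamma$. The examples are generated from their types in the same way under all these distributions. So, by (III), the same event has probability at least $1-4\gamma$ under $\mathbb E_\theta P_\theta^{n+1}$. For some $\theta$, therefore,

$$\mathbb E\,R_{P_\theta}(f)\ge(1-4\gamma)t'\ge(\tfrac32-9\gamma)s\ge\rho t+\gamma s\ge\rho\,\mathrm{OPT}+cm.\qquad∎$$

## C Proof of Theorem 3

The main step converts an ensemble into one classifier without a multiplicative loss in the number of wrong labels. It combines partitions with few crossings, in the spirit of Chazelle and Welzl (1989), with the dual sampling idea of Moran and Yehudayoff (2016).

**Lemma 6.** *There is an integer $M=(O(m))^{dm}$ with the following property. For every finitely supported distribution $\lambda$ on $\mathcal H$, there is a random classifier $f$ such that, for all $x,y,t$ and all integers $N\ge1$,*

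$$\Pr(C(f;x,y)>t)\le O(\kappa)\Big(\max_{z_1,\dots,z_N\in U(x)}\lambda(B_{z_1}\cup\dots\cup B_{z_N})+\frac MN\Big),$$

*where $B_z=\{h:\|h(z)-y\|_1>t\}$.*

*Proof.* If $\kappa=2^m$, let $f(z)$ be a most likely value of $h(z)$ under $\lambda$. Then $\|f(z)-y\|_1>t$ implies $\lambda(B_z)\ge2^{-m}$, which suffices. Now suppose $\kappa=m^2d^*$.

*Construction.* Let $G$ be the support of $\lambda$. The functions $(z,j)\mapsto h_j(z)$, $h\in G$, have VC dimension at most $dm$. By (F2), for every distribution on pairs $(z,j)$ there is a map $\phi:G\to G$ with at most $M$ values such that each $h$ disagrees with $\phi(h)$ with probability at most $1/(12m)$.

There are finitely many such maps, and the pairs $(z,j)$ induce finitely many patterns on $G$. The minimax theorem therefore gives a random map $\phi$, with at most $M$ values, such that

$$\Pr_{\phi,\ h\sim\lambda}\big(h_j(z)\ne\phi(h)_j(z)\big)\le\frac1{12m}\quad\text{for every }(z,j).$$

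Draw $L$ independent copies $(\phi^i,h^i)$ and put $g^i=\phi^i(h^i)$. Let $\lambda_i$ be $\lambda$ conditioned on the cell $\{h:\phi^i(h)=g^i\}$. It is the conditional law of $h^i$ given $(\phi^i,g^i)$.

For fixed $j$, consider the sets $\{(h,g):h_j(z)\ne g_j(z)\}$ indexed by $z$. They have at most $(2el/d^*)^{d^*}$ patterns on $l\ge d^*$ pairs, so their VC dimension is $O(d^*)$. By (F1), for a suitable $L=O(m^2d^*)$,

$$\mathbb E\sup_z\frac1L\sum_{i=1}^L\mathbf 1[h^i(z)\ne g^i(z)]\le m\Big(\frac1{12m}+O\big(\sqrt{d^*/L}\big)\Big)\le\frac16.$$

Condition on all the pairs $(\phi^i,g^i)$ and apply Jensen's inequality, then Markov's inequality. With probability at least $\frac12$, every $z$ has an index $i$ with

$$\lambda_i\{h:h(z)=g^i(z)\}\ge2/3.$$

Condition the construction on this event. Define $f(z)=g^i(z)$ for the first such $i$.

*Analysis.* Fix $x,y,t$. Choose $z_1,\dots,z_N\in U(x)$ greedily, so that each $B_{z_l}$ adds as much $\lambda$-mass as possible to the earlier ones. Let $B$ be the union of these sets. Then $\lambda(B_z\setminus B)\le1/N$ for every $z\in U(x)$, since otherwise every step would have added more than $1/N$.

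If $C(f;x,y)>t$, then $\lambda_i(B_z)\ge2/3$ for some $i$ and some $z\in U(x)$. So either $\lambda_i(B)\ge1/3$ or $\lambda_i(B_z\setminus B)\ge1/3$. In the second case, the $i$-th cell has $\lambda$-mass at most $3/N$.

Before conditioning, $\mathbb E\lambda_i(B)=\lambda(B)$, so the first case has probability at most $3\lambda(B)$ for each $i$. There are at most $M$ cells, each chosen with probability equal to its mass, so the second case has probability at most $3M/N$. Summing over $i$ and allowing for the conditioning gives the bound $6L(\lambda(B)+M/N)$. ∎

**The learner.** We use the enumerate-and-validate reduction of Hopkins et al. (2022). Take $2k-1$ examples. Enumerate the vectors $(t_i)\in\{0,\dots,m\}^{2k-1}$ for which some $h\in\mathcal H$ has $C(h;x_i,y_i)\le t_i$ for all $i$.

For each such vector and each $k$-subset $S$, choose $h_S\in\mathcal H$ that satisfies these inequalities for $i\in S$. The choice depends only on the multiset of triples $(x_i,y_i,t_i)$ with $i\in S$. Apply Lemma 6 to the law of $h_S$ for uniform $S$, and draw one candidate classifier. Finally, output the candidate with the least empirical attackability on a fresh validation sample.

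**Analysis.** Fix $h^*\in\mathcal H$ with $R_P(h^*)\le\mathrm{OPT}+\varepsilon m/4$. Let $f^*$ be the candidate for $t_i=C(h^*;x_i,y_i)$. With this choice, the triples are i.i.d. Put $N=Mk$.

Fix $2k$ such triples, and let $\lambda^{-i}$ be the ensemble built without the $i$-th. Choose points $z_{i,1},\dots,z_{i,N}\in U(x_i)$ that attain the maximum in Lemma 6 for $\lambda^{-i}$ and the $i$-th triple. Define

$$I(h)=\{i:\|h(z_{i,l})-y_i\|_1>t_i\text{ for some }l\}.$$

By (F1), there are at most $\Pi=(2kN+1)^{dm}$ different sets $I(h)$. A uniform $k$-subset $S$ of $[2k]$ avoids a fixed set $I$ with probability at most $2^{-|I|}$, and it always avoids $I(h_S)$. Hence $\Pr(|I(h_S)|\ge l)\le\Pi2^{-l}$ for every $l$. It follows that

$$\frac1{2k}\sum_i\lambda^{-i}\{h:i\in I(h)\}=\frac{\mathbb E_S|I(h_S)|}k\le\frac{\log_2\Pi+2}k.$$

By exchangeability and Lemma 6, a fresh example satisfies

$$\Pr\big(C(f^*;x,y)>C(h^*;x,y)\big)=O\Big(\frac{\kappa\,dm\,(dm\log(2m)+\log k)}k\Big).$$

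Since $\log_2\kappa\le m$, this is at most $\varepsilon/4$ for some $k=O(\kappa d^2m^2\varepsilon^{-1}\log(2dm/\varepsilon))$. Losses are at most $m$, so $\mathbb E\,R_P(f^*)\le\mathrm{OPT}+\varepsilon m/2$.

There are at most $(m+1)^{2k}$ candidates. By Hoeffding's inequality, $O(k\varepsilon^{-2}\log(m+1))$ validation examples make the expected cost of the selection at most $\varepsilon m/2$. This gives the stated sample size. ∎

## D Proof of Corollary 1

If $m\ge\varepsilon^{-2}$, then $\sqrt m/2\le\varepsilon m/2$, and Theorem 1 gives the first statement.

For the second, the upper bound follows from Theorem 3 and $d^*<2^{d+1}$. For the lower bound, take $\varepsilon<\min\{c,1/4\}$. Theorem 2 gives $n_\rho>\max\{cm,2^{c\min\{d,m\}}\}$.

We also have $n_\rho>d/2$. Take $U(x)=\{x\}$ and the uniform distribution on $d$ points. Let all $m$ labels equal one uniformly random binary function of the point, and let $\mathcal H$ contain all such classifiers. Then $\mathrm{OPT}=0$. With at most $d/2$ examples, the test point is unseen with probability at least $\frac12$, so the expected loss is at least $m/4$.

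For large $m$, the maximum of these three lower bounds is $(dm\,2^{\min\{d,m\}})^{\Omega(1)}$. ∎
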